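# The Minimax Value of Prior Bias Information in Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm `PMEVI-DT` of Boone and Zhang accepts a polyhedron $\mathcal H$ that is known to contain the optimal bias function. The leading term of its regret bound, $\sqrt{cSAT\log(SAT/\delta)}$ for bias span $c$, is the same for every $\mathcal H$. We determine how far this term can be improved. If $\mathcal H$ has dimension $d$ and maximal span $c\ge\max\{1,\log_2 d\}$, then for large $T$ no learner can guarantee, with probability $1-\delta$, a regret of smaller order than
$$\sqrt{cAT\,\big(S+d\log(1/\delta)\big)}.$$
A polynomial time algorithm attains this rate with $S\log(2d)$ in place of $S$. Hence even exact knowledge of the bias leaves the rate $\sqrt{cSAT}$ in place, while it divides the coefficient of $\log(1/\delta)$ by $S$. A prior with non-empty interior, however small, does not reduce the order of that coefficient at all.

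## 1 Introduction

An agent that learns to control a Markov decision process (MDP) seldom starts from nothing. Its designer often knows which states are better than others, and roughly by how much. In the average reward setting, this is information about the optimal bias function $h^*$.

For $S$ states, $A$ actions, $T$ steps and bias span at most $c$, the construction of Jaksch et al. [2010] gives the regret lower bound $\Omega(\sqrt{cSAT})$. Boone and Zhang [2024] gave the first tractable algorithm that matches it up to a logarithm. Their algorithm can be supplied with a region $\mathcal H\ni h^*$, described by bounds on the differences $h^*(s)-h^*(s')$. At confidence $1-\delta$, its regret has leading term
$$\sqrt{cAT\cdot S\log(SAT/\delta)}.\tag{1}$$
Their experiments show that a good region helps on a river-swim, yet (1) does not depend on $\mathcal H$. The classical lower bound does not settle whether it should: it hides a single good action, and $h^*$ reveals the state where that action is hidden. Three improvements are therefore conceivable:

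1. An accurate prior might reduce the order $\sqrt{cSAT}$ of the expected regret;
2. It might make the regret sublinear at horizons much shorter than $cSA$;
3. It might make high confidence cheaper.

This leads to our question.

> ***For a given prior region, what is the smallest regret that a learner can guarantee?***

**Contributions.** We show that only the third improvement is possible, and that its size is set by the dimension of the region.

**Theorem 1 (Informal).** *Let $\mathcal H$ be a prior region of dimension $d$ and maximal span $c\ge\max\{1,\log_2d\}$. For $\delta\le1/8$ and large $T$, the minimax regret at confidence $1-\delta$ lies, up to universal constants, between*
$$\sqrt{cAT\big(S+d\log\tfrac1\delta\big)}\qquad\text{and}\qquad\sqrt{cAT\big(S\log(2d)+d\log\tfrac1\delta\big)}.$$
*The upper bound is achieved in polynomial time.*

The theorem applies to each region individually. The two bounds have the same order when $d$ is bounded, and also when $d\log(1/\delta)\ge S\log(2d)$. In particular:

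- If $h^*$ is known exactly, the rate is $\Theta(\sqrt{cAT(S+\log(1/\delta))})$.
- If $\mathcal H$ has non-empty interior and $\delta\le1/(2S)$, the rate is $\Theta(\sqrt{cSAT\log(1/\delta)})$. This covers the case where only the span is known.

In the remaining cases the bounds differ by at most $O(\sqrt{\log(2d)})$, a gap that we do not close. Unlike `PMEVI-DT`, our algorithm uses the value of $c$. The lower bounds hold for learners that know $c$, $\mathcal H$, $T$ and $\delta$.

The main technical idea is on the algorithmic side. Confidence intervals that are all valid with probability $1-\delta$ lead to the product $S\log(1/\delta)$. We start from much narrower intervals and let them fail. When a failure matters, the prior yields a list of $d$ states that contains a faulty one, and only the intervals of these $d$ states are widened.

**Related works.** A known bound on the span is used by Bartlett and Tewari [2009], Fruit et al. [2018] and Zhang and Ji [2019]. Zamir et al. [2026a] reduce the lower order terms of Boone and Zhang [2024], and show that knowing the span changes the best possible such terms. For episodic MDPs, Zamir et al. [2026b] remove all logarithms from the leading term of the expected regret. None of these bounds depends on a bias region beyond its span; see Table 1.

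Other kinds of side information have been studied. Golowich and Moitra [2022] consider predictions of action values which, unlike the bias, reveal the optimal actions when they are exact. Ok et al. [2018] show that Lipschitz structure can remove $S$ from the asymptotic coefficient of $\log T$.

Our lower bounds use standard changes of measure, in their high probability form [Gerchinovitz and Lattimore, 2016; Lattimore and Szepesvári, 2020, Ch. 17]. Reaching many arms through a tree is due to Jaksch et al. [2010], who need a logarithmic condition similar to $c\ge\log_2d$; see also Domingues et al. [2021]. Xu et al. [2021] stress that an MDP can simulate one large bandit while a contextual bandit cannot. The new difficulty here is that the bias of every hard model must lie in a prescribed region.

*Table 1: Leading terms of regret bounds.*

| Result | Regret | Information on $h^*$ |
|---|---|---|
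| `EBF` [Zhang and Ji, 2019] | $\widetilde O(\sqrt{cSAT})$ | span |
| `PMEVI-DT` [Boone and Zhang, 2024] | $O(\sqrt{cSAT\log(SAT/\delta)})$ | any region, or none |
| `FOCUS` [Zamir et al., 2026a] | $\widetilde O(\sqrt{cSAT})$ | span, or none |
| `BRVI-DT` (**this work**) | $O(\sqrt{cAT(S\log(2d)+d\log(1/\delta))})$ | region of dimension $d$ |
| Lower bound [Jaksch et al., 2010] | $\Omega(\sqrt{cSAT})$ | span |
| **Lower bound (this work)** | $\Omega(\sqrt{cAT(S+d\log(1/\delta))})$ | region of dimension $d$ |

## 2 Preliminaries

**Models.** The state space $\mathcal S$ has size $S$, and every state has $A\ge2$ actions. Playing a pair $x=(s,a)$ produces a reward in $[0,1]$ of mean $r(x)$ and a next state of law $p(x)$. A weakly communicating model has an optimal gain $g^*$ and a *bias* $h^*$ such that the gaps
$$\Delta^*(s,a):=g^*+h^*(s)-r(s,a)-p(s,a)h^*$$
satisfy the Bellman equation $\min_a\Delta^*(s,a)=0$ at every state. Conversely, the constant in any solution of this equation is the optimal gain [Puterman, 1994]. We write $\mathrm{sp}(u):=\max u-\min u$ and $L:=\log(1/\delta)$. The notations $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants only.

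**Prior regions.** Following Assumption 4 of Boone and Zhang [2024], a *prior region* is a non-empty set
$$\mathcal H=\{h\in\mathbf R^{\mathcal S}:\ h(s)-h(s')\le c_*(s,s')\text{ for all }s\ne s'\}.$$
A span bound has this form, so we include it in $\mathcal H$ and assume that $c:=\max_{h\in\mathcal H}\mathrm{sp}(h)\in[1,\infty)$. Two states belong to the same *block* if $h(s)-h(s')$ is constant over $\mathcal H$. Let $d$ be the number of blocks.

**Lemma 2.** *There are $h_0\in\mathcal H$ and $\rho\in(0,c]$ such that $\mathrm{sp}(h_0)\ge c/2$, and $h_0+u\in\mathcal H$ whenever $u$ is constant on blocks and $\mathrm{sp}(u)\le\rho$. In particular, $d=\dim\mathcal H$.*

*Proof.* Each constraint between two different blocks is strict at some point of $\mathcal H$. By averaging, all of them are strict at one point $h_1\in\mathcal H$. Take $h_2\in\mathcal H$ of span $c$ and set $h_0:=\frac14h_1+\frac34h_2$. Then $\mathrm{sp}(h_0)\ge c/2$, and these constraints are strict at $h_0$. The other constraints are unaffected by $u$. Finally, any two points of $\mathcal H$ differ by a vector that is constant on blocks. ∎

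**Regret.** At time $t$ the learner plays $X_t=(S_t,A_t)$ and receives $R_t$. Its regret is $\mathrm{Reg}(T):=Tg^*-\sum_{t<T}R_t$. Let $\mathcal M(\mathcal H)$ be the class of weakly communicating models, with any initial state, that have a bias in $\mathcal H$. We study
$$\mathfrak R_\delta(\mathcal H,T):=\inf\big\{B:\text{ some learner has }\mathbf P(\mathrm{Reg}(T)>B)\le\delta\text{ on all of }\mathcal M(\mathcal H)\big\}.$$
Let $\xi_t:=R_t+h^*(S_{t+1})-r(X_t)-p(X_t)h^*$, and let $V(X_t)$ be its conditional variance. By the definition of the gaps,
$$\mathrm{Reg}(T)=\sum_{t<T}\Delta^*(X_t)+h^*(S_T)-h^*(S_0)-\sum_{t<T}\xi_t.\tag{2}$$
The next lemma is a variant of the variance bounds of Boone and Zhang [2024] and Zamir et al. [2026a]. Appendix C contains a proof.

**Lemma 3.** *Let $\mathrm{sp}(h^*)\le c$, $c\ge1$, $y\ge1$ and $T\ge cy$. For any learner, with probability at least $1-3e^{-y}$,*
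$$\sum_{t<T}V(X_t)\le45cT\qquad\text{and}\qquad\Big|\mathrm{Reg}(T)-\sum_{t<T}\Delta^*(X_t)\Big|\le26\sqrt{cTy}.$$

## 3 Hard models

The terms $S$ and $dL$ come from two different families of models. We describe them here and analyze them in Appendix A.

### 3.1 Models with a prescribed bias

Fix any vector $h$ of span $c\ge1$, with maximizer $s_+$ and minimizer $s_-$. Write $e_s$ for the point mass at $s$. For $\varepsilon\in[0,1/8]$, set
$$q:=\tfrac1{2c},\qquad\nu:=\tfrac12\mathrm{Unif}(\mathcal S)+\tfrac14(e_{s_+}+e_{s_-}),\qquad\nu':=\nu-\varepsilon(e_{s_+}-e_{s_-}).$$
For $\theta\in\{0,1,\dots,A\}^{\mathcal S}$, the model $M_\theta$ starts at $s_-$. Every action at $s$ pays $\frac12+q(h(s)-\nu h)\in[0,1]$. With probability $1-q$ the state stays the same. Otherwise it is redrawn, from $\nu$ if the action is $\theta(s)$, and from $\nu'$ if it is not. Actions are numbered $1,\dots,A$, so $\theta(s)=0$ means that no action at $s$ uses $\nu$. We have
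$$r(s,a)+p(s,a)h-h(s)=\tfrac12-\tfrac\varepsilon2\,\mathbf 1(a\ne\theta(s)).\tag{3}$$
Thus every $M_\theta$ with $\theta\in\{1,\dots,A\}^{\mathcal S}$ is ergodic, with gain $1/2$ and bias exactly $h$.

**Proposition 4.** *Let $T\ge2^{10}cS$, $B:=\min\{T,\sqrt{cSAT}\}$ and $\varepsilon:=B/(8T)$. For every learner there is $\theta\in\{1,\dots,A\}^{\mathcal S}$ such that, in $M_\theta$,*
$$\mathbf E[\mathrm{Reg}(T)]\ge\frac B{320}\qquad\text{and}\qquad\mathbf P\Big(\mathrm{Reg}(T)\ge\frac B{640}-64\sqrt{cT}\Big)>\frac18.$$

The learner may know the rewards, $g^*$ and $h^*$. Whatever the shape of $h^*$, its expected regret is still linear at horizons of order $cSA$, and is $\Omega(\sqrt{cSAT})$ afterwards. This rules out the first two improvements.

### 3.2 Hiding a good action inside the prior

The second family hides one good pair among $\Omega(dA)$ candidates. Doing so changes the bias, and the change must be constant on blocks. We therefore use at most one state from each block.

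Suppose that $d\ge6$, and take $h_0,\rho$ from Lemma 2. Pick one representative in each block, and measure distances between states by differences of $h_0$. Every representative is at distance at least $c/4$ from a fixed maximizer of $h_0$ or from a fixed minimizer. For one of these two states, call it $z$, at least $d/2-1$ representatives outside the block of $z$ are that far from $z$.

Let $k\ge1$ be the largest integer with $2^{k+1}-2\le d/2-1$, so that $d/8<2^k\le d$. Build a complete binary tree of depth $k$ with root $z$. Fill it level by level with these representatives, in increasing order of distance from $z$. Since $z$ is extremal, $h_0$ is monotone along each branch.

A *link* from $s$ to $s'$ of rate $q$ is an action that moves to $s'$ with probability $q$, stays at $s$ otherwise, and pays $\frac12-q(h_0(s')-h_0(s))$. The model $M_0$ starts at $z$ and is defined as follows.

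- At an internal node $s$, action 1 is a link to the left child, and all other actions are links to the right child. A link to the child $s'$ has rate $1/(4+4|h_0(s')-h_0(s)|)$.
- At a leaf, or outside the tree, all actions are links to $z$ of rate $1/(4c)$.

This model has rewards in $[1/4,3/4]$, gain $1/2$ and bias $h_0$. Each alternative model slightly changes the rate of one action at one leaf. The following proposition holds for every $d\ge1$; small values of $d$ are handled with the first family.

**Proposition 5.** *If $c\ge\log_2d$, $\delta\le1/8$ and $T\ge16c^3dAL/\rho^2$, then*
$$\mathfrak R_\delta(\mathcal H,T)\ge\tfrac1{460}\sqrt{cdATL}-46\sqrt{cT}.$$

## 4 Algorithm `BRVI-DT`

We now show that the coefficient $d$ of Proposition 5 is attainable. The algorithm only needs the following information.

**Assumption 1.** The learner is given a partition of $\mathcal S$ into $d$ blocks, a vector $h_0$, and numbers $c\ge1$ and $\omega\ge0$. The model has a bias $h^*$ such that $\mathrm{sp}(h^*)+\omega\le c$ and $h^*-h_0$ varies by at most $\omega$ within each block.

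Every model of $\mathcal M(\mathcal H)$ satisfies this assumption with $\omega=0$ and any $h_0\in\mathcal H$.

### 4.1 Blockwise repaired value iteration (`BRVI`)

The subroutine `BRVI` runs for $n\le T$ steps and uses only the samples that it collects itself. It receives a confidence exponent $y\ge1$ and a target gain $g_{\rm in}\le1$. Its parameters are
$$\ell_0:=\lceil\log(34d)\rceil,\quad\Lambda:=A(S\ell_0+dy),\quad\lambda:=\sqrt{\tfrac\Lambda{cn}},\quad\zeta:=\tfrac{2^{12}dA}{\lambda n},\quad\eta:=\big(\tfrac Sd+2y+2\big)\zeta+\omega.$$
We call it only when
$$n\ge2^{28}c\Lambda S^4\log^4(SAT).\tag{4}$$
Let $\lambda_j:=2^j\lambda$, let $J$ be the largest integer with $\lambda_J\le1/(512c)$, and define
$$\beta_{N,\ell}(V):=\min_{0\le j\le J}\Big\{\lambda_jV+\frac{\ell+j}{\lambda_jN}\Big\}.$$
Each state $s$ carries its own integer confidence *level* $\ell(s)$. Suppose that $x=(s,a)$ has been played $N$ times. For $u\in\mathbf R^{\mathcal S}$, let $\hat\mu_{x,N}(u)$ and $\hat V_{x,N}(u)$ be the mean and variance of "reward plus $u$(next state)" under the empirical law of these $N$ outcomes. The index of $x$ is
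$$U_x(u):=\hat\mu_{x,N}(u)+2\beta_{N,\ell(s)}\big(\hat V_{x,N}(u)\big),$$
with $U_x(u):=+\infty$ if $N=0$.

**Algorithm 1:** `BRVI`$(n,y,g_{\rm in})$

1. Set $g\leftarrow g_{\rm in}$, $w\leftarrow0\in\mathbf R^{\mathcal S}$ and $\ell(s)\leftarrow\ell_0$ for all $s$.
2. For each of the $n$ steps, with current state $s$:
   - While $\max_aU_{s,a}(w)<w(s)+g$:
     - Set $w(s)\leftarrow w(s)-\zeta$.
     - If $w(s)<-c$, raise an **alarm**. In every block, select one maximizer of $h_0-w$ and increase its level by one. Then set $g\leftarrow g-\zeta$ and $w\leftarrow0$.
   - Play an action that maximizes $U_{s,a}(w)$.
3. Return $g_{\rm out}:=\min\{1,g+\eta\}$.

Several ingredients are borrowed. Updating only the current state is real-time dynamic programming [Barto et al., 1995]. The penalty $j$ plays the role of the logarithm in `MOSS` [Audibert and Bubeck, 2009], which Zamir et al. [2026b] adapt to episodic MDPs. The use of a variance bonus that keeps the index monotone comes from Zhang et al. [2021].

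### 4.2 Locating a faulty state

An alarm has two possible causes: the target $g$ is too high, or some confidence interval is wrong. The algorithm responds to both at once.

As usual, attach to each pair an i.i.d. sequence of outcomes, independently across pairs. Let $Z_x$ be the smallest integer $\ell\ge1$ such that
$$\big|\hat\mu_{x,N}(h^*)-r(x)-p(x)h^*\big|\le2\beta_{N,\ell}\big(\hat V_{x,N}(h^*)\big)\qquad\text{for all }N\ge1.$$
Fix an action $a^*(s)$ of zero gap at each state. Call $s$ *faulty* while $\ell(s)<Z_{s,a^*(s)}$. Call an alarm *false* if it is raised while $g\le g^*-\zeta-\omega$.

**Lemma 6.** *Every false alarm increases the level of a faulty state.*

The proof is a maximum principle. At a false alarm, a maximizer of $h^*-w$ must be faulty. The learner does not know $h^*$, but it can find a maximizer within each block. This is the mechanism behind the max-plus Helly theorem [Gaubert and Meunier, 2010]. Paying for all $d$ candidates in order to hit one is the classical rule for approximate hitting sets [Bar-Yehuda and Even, 1981].

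The variables $Z_x$ are independent and have exponential tails. As a result, there are at most $S/d+2y$ false alarms with probability $1-e^{-y}$. Together they add at most $S+2dy$ to the levels, which explains the rate in Theorem 1.

**Proposition 7.** *Suppose that Assumption 1 and (4) hold, and that $g_{\rm in}\in[g^*,1]$. With probability at least $1-7e^{-y}$, we have $g_{\rm out}\ge g^*$ and*
$$\sum_{t<n}\Delta^*(X_t)+n(g_{\rm out}-g^*)\le\frac n8(g_{\rm in}-g^*)+O(\sqrt{c\Lambda n})+3\omega n.$$

Both statements are proved in Appendix B.

### 4.3 Doubling the length of the runs

Let $t_k:=\lfloor T/2^k\rfloor$, $n_k:=t_{k-1}-t_k$ and $y_k:=L+k+3$. Let $k_0\ge0$ be the largest integer such that $(n_k,y_k)$ satisfies (4) for all $1\le k\le k_0$.

**Algorithm 2:** `BRVI-DT`$(T,\delta)$

1. Play arbitrarily for $t_{k_0}$ steps, and set $g\leftarrow1$.
2. For $k=k_0,k_0-1,\dots,1$, set $g\leftarrow$ `BRVI`$(n_k,y_k,g)$.

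## 5 Regret guarantees

Write $\Lambda_*:=A(S\log(2d)+dL)$.

**Theorem 8.** *Under Assumption 1, `BRVI-DT` uses a number of arithmetic operations polynomial in $S,A,T$. With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le O\big(\sqrt{c\Lambda_*T}\big)+3\omega T+O\big(c\Lambda_*S^4\log^5(SAT)\big).$$

*Proof.* Run $k$ has $\Lambda=O(k\Lambda_*)$, and $k_0\le\log_2T$. Condition (4) fails for $k_0+1$, and $t_{k_0}\le2n_{k_0+1}$. Hence $t_{k_0}=O(c\Lambda_*S^4\log^5(SAT))$, which bounds the regret of the initial phase. We may therefore assume that $k_0\ge1$.

Apply Proposition 7 to each run, conditionally on the past. The total failure probability is at most $\sum_k7e^{-y_k}\le\delta/2$. Since $n_{k-1}\le8n_k$, the input term of each run is covered by the output term of the preceding run. The first input term is at most $n_{k_0}\le t_{k_0}+1$. Summing over the runs gives
$$\sum_{t=t_{k_0}}^{T-1}\Delta^*(X_t)\le t_{k_0}+1+3\omega T+O\Big(\sum_{k\ge1}\sqrt{c\Lambda_*T\,k2^{-k}}\Big).$$
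The series is $O(\sqrt{c\Lambda_*T})$. Lemma 3, applied from time $t_{k_0}$ with $y=L+2$, turns this into the claimed regret bound. It fails with probability less than $\delta/2$.

For the running time, note that once $g\le0$, the while loop stops right after an alarm, because $U_x(0)\ge0$. A run thus has at most $1/\zeta+n+1$ alarms, with at most $cS/\zeta+1$ decrements between consecutive resets of $w$. By (4), both $c$ and $1/\zeta$ are at most $n$. ∎

**Theorem 9 (Main result).** *There is a universal constant $C$ with the following property. Let $\mathcal H$ be a prior region with $c\ge\max\{1,\log_2d\}$, and let $\delta\le1/8$. For all sufficiently large $T$,*
$$\frac1C\sqrt{cAT(S+dL)}\ \le\ \mathfrak R_\delta(\mathcal H,T)\ \le\ C\sqrt{cAT(S\log(2d)+dL)}.$$

*Proof.* The upper bound is Theorem 8 with $\omega=0$.

For the lower bound, take $h\in\mathcal H$ of span $c$, and consider the model of Section 3.1 with $\varepsilon=0$. Actions have no effect in this model. Under its stationary law $\nu$, the rewards have variance $q^2\mathrm{Var}_\nu(h)$ and autocorrelations $(1-q)^j$. Since $\mathrm{Var}_\nu(h)\ge c^2/8$, their asymptotic variance is $q(2-q)\mathrm{Var}_\nu(h)\ge c/16$. A standard normal variable exceeds $1/2$ with probability greater than $0.3$. The central limit theorem for finite ergodic chains therefore gives, for large $T$,
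$$\sqrt{cT}\le8\,\mathfrak R_\delta(\mathcal H,T).$$
Substitute this into Propositions 4 and 5. Both $\sqrt{cSAT}$ and $\sqrt{cdATL}$ are then $O(\mathfrak R_\delta(\mathcal H,T))$. ∎

## 6 Illustrations

**How accurate must a prior be?** Let $\mathcal H=\{h:\mathrm{sp}(h-h_0)\le\rho\}$ with $0<\rho\le\mathrm{sp}(h_0)$ and $c\ge\log_2S$. Here $d=S$, and the conclusion of Lemma 2 holds with these $h_0$ and $\rho$.

- If $\rho\ge4c\sqrt{cSAL/T}$, Proposition 5 applies with the full coefficient $S$ in front of $L$.
- If $\rho\le\sqrt{cA(S+L)/T}$, run `BRVI-DT` with one block, $\omega=\rho$ and span parameter $2c$. Its leading term is $O(\sqrt{cAT(S+L)})$, as with exact knowledge.

As a function of the horizon, the accuracy at which such a prior starts to help is thus of order $T^{-1/2}$.

**Beyond difference constraints.** The quantity $\mathfrak R_\delta$ makes sense for any set of vectors. For general convex sets, it is no longer governed by the dimension.

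**Proposition 10.** *Let $k\ge1$, $S=2^k+1$, $A\ge2k$ and $c\ge k$. There is a linear space $\mathcal V$ of dimension $k+2$ such that, for $\delta\le1/8$ and $T\ge cSAL$,*
$$\mathfrak R_\delta\big(\{h\in\mathcal V:\mathrm{sp}(h)\le c\},T\big)\ge\tfrac1{96}\sqrt{cSATL}-46\sqrt{cT}.$$

Boone and Zhang use difference constraints to obtain a well-behaved projection operator. Proposition 10 shows that this restriction also matters statistically.

# Appendix

## A Analysis of the hard models

### A.1 Proof of Proposition 4, prescribed bias

Call an action at $s$ *good* if it equals $\theta(s)$, and *bad* otherwise. By convexity and $\mathrm{KL}\le\chi^2$, their transition laws satisfy
$$\mathrm{KL}(p_{\rm bad}\|p_{\rm good})\le q\,\chi^2(\nu'\|\nu)\le8q\varepsilon^2=4\varepsilon^2/c.\tag{5}$$
Set $n:=\lfloor T/(4S)\rfloor\ge T/(5S)$.

**(STEP 1)** *Every state is visited often.* Whatever the action, a redraw uses the uniform component of its law with probability $1/2$. Fix $s$. Let $I_t$ indicate that a redraw has occurred before time $t$, and that the latest one used the uniform component and produced $s$. Then $I_t=1$ implies $S_t=s$. For every learner and every $\theta$,
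$$\mathbf E[I_t]=\frac{1-(1-q)^t}{2S},\qquad\mathrm{Cov}(I_t,I_{t+j})=(1-q)^j\,\mathrm{Var}(I_t).$$
So $\sum_{t<T}I_t$ has mean at least $(T-2c)/(2S)\ge3T/(8S)$ and variance at most $2cT/S$. By Chebyshev's inequality, $s$ is visited fewer than $n$ times with probability at most $128cS/T\le1/8$.

**(STEP 2)** *Many visits use a bad action.* Fix the coordinates of $\theta$ other than $s$, and write $\mathbf E_a$ for the expectation when $\theta(s)=a$. Stop the history after the $n$-th play at $s$, or at time $T$ if that comes first. Let $N_a$ count the plays of $(s,a)$ in this history, so that $\sum_aN_a\le n$. By (5), the chain rule and Pinsker's inequality,
$$\mathbf E_a[N_a]\le\mathbf E_0[N_a]+n\sqrt{2\varepsilon^2\mathbf E_0[N_a]/c}.$$
Averaging over $a$ with Jensen's inequality gives
$$\frac1A\sum_{a=1}^A\mathbf E_a[N_a]\le\frac nA+n\sqrt{\frac{2\varepsilon^2n}{cA}}\le\frac{5n}8.$$
Let $W_s\le n$ count the bad plays at $s$ in the stopped history. By Step 1, its mean under a uniform $\theta\in\{1,\dots,A\}^{\mathcal S}$ is at least $7n/8-5n/8=n/4$.

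**(STEP 3)** For some $\theta$, the sum $W:=\sum_sW_s\le Sn$ has mean at least $Sn/4$. It follows that $\mathbf P(W\ge Sn/8)\ge1/7$. By (3), $\sum_t\Delta^*(X_t)\ge\varepsilon W/2$. This sum therefore has mean at least $B/320$, and is at least $B/640$ with probability at least $1/7$.

The first claim follows from (2), since $S_0$ minimizes $h$. The second follows from Lemma 3 with $y=6$, since $1/7-3e^{-6}>1/8$. ∎

### A.2 A change of measure

**Lemma 11.** *Let $\delta\le1/8$ and $T\ge3c$. Let $M_0$ have gain $g_0$ and a bias of span at most $c$. Let $M_1,\dots,M_m$ have the same initial state as $M_0$ and gains at least $g_0+\gamma$. Suppose that, among the pairs reachable in $M_0$, the model $M_i$ differs from $M_0$ only on a set $\mathcal X_i$. Suppose that these sets are disjoint, and that at each pair of $\mathcal X_i$ the outcome laws satisfy $\mathrm{KL}(M_0\|M_i)\le mL/(4T)$. Then for every learner there is $i\ge1$ with*
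$$\mathbf P_i\big(\mathrm{Reg}(T)\ge\gamma T-46\sqrt{cT}\big)>\delta.$$

*Proof.* Let $E:=\{\sum_{t<T}R_t\le Tg_0+46\sqrt{cT}\}$. Gaps are non-negative, so Lemma 3 with $y=3$ gives $\mathbf P_0(E)\ge3/4$. Under $\mathbf P_0$, some $\mathcal X_i$ is played at most $T/m$ times in expectation. For that $i$,
$$\tfrac34\log\frac1{\mathbf P_i(E)}-\log2\le\mathrm{KL}(\mathbf P_0\|\mathbf P_i)\le\frac L4.$$
Since $L\ge2$, this gives $\log(1/\mathbf P_i(E))<L$. On $E$, the regret in $M_i$ is at least $\gamma T-46\sqrt{cT}$. ∎

### A.3 Proof of Proposition 5, the cost of confidence

Suppose first that $d\le5$. Use Section 3.1 with $h\in\mathcal H$ of span $c$ and $\varepsilon:=\frac14\sqrt{cAL/T}\le1/8$. Take $\theta\equiv0$ as the reference model, and $\theta\equiv a$ for $a=1,\dots,A$ as the alternatives. By (3), all these models have bias $h$. By (3) and (5), Lemma 11 applies with $m=A$ and $\gamma=\varepsilon/2$, which proves the claim.

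Now let $d\ge6$, and let $M_0$ be the tree model of Section 3.2. Set
$$m:=2^kA,\qquad q:=\tfrac1{4c},\qquad\varepsilon:=\tfrac12\sqrt{cmL/T}.$$
The condition on $T$ gives $\varepsilon\le\rho/(8c)\le1/8$.

**(STEP 1)** *The alternatives on the tree.* Let $x=(s,a)$ be one of the $m$ pairs whose state is a leaf. The model $M_x$ keeps the reward of $x$ and changes its rate to $q':=q(1+\sigma\varepsilon)$, where $\sigma$ is the sign of $h_0(z)-h_0(s)$. Every pair $x'=(s',a')$ of the tree then satisfies
$$r(x')+p(x')h_0-h_0(s')=\tfrac12+\alpha\mathbf 1(x'=x),\qquad\alpha:=q\varepsilon|h_0(z)-h_0(s)|\in\big[\tfrac\varepsilon{16},\tfrac\varepsilon4\big].$$
The tree is closed and communicating. Let $(\gamma,u)$ be a gain and bias of the tree for the reward $\alpha\mathbf 1(\cdot=x)$. Then $(\frac12+\gamma,\,h_0+u)$ solves the Bellman equation of $M_x$ on the tree, and $0\le\gamma\le\alpha$.

**(STEP 2)** *The gain.* Because $h_0$ is monotone along branches, descending a branch takes at most $4(k+c)\le8c$ steps in expectation. Repeating one action at a leaf returns to $z$ after an expected time between $2c$ and $8c$. The policy that descends to $s$ and plays $a$ therefore plays $x$ at least one fifth of the time. Hence $\gamma\ge\alpha/5\ge\varepsilon/80$.

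**(STEP 3)** *The bias belongs to $\mathcal H$.* Take a deterministic policy that is greedy for $u$, and let $\tau$ be its hitting time of $z$. By Step 2, $\mathbf E_{s'}[\tau]\le16c$ from every node $s'$. Optional stopping gives
$$|u(s')-u(z)|=\Big|\mathbf E_{s'}\sum_{t<\tau}\big(\alpha\mathbf 1(X_t=x)-\gamma\big)\Big|\le16c\alpha.$$
So $\mathrm{sp}(u)\le8c\varepsilon\le\rho$. The nodes lie in distinct blocks, so $u$ extends to a vector on $\mathcal S$ that is constant on blocks and has the same span. By Lemma 2, $h:=h_0+u\in\mathcal H$.

It remains to define $M_x$ at the states $s'$ outside the tree. Keep their transitions, and set their rewards to $\frac12+\gamma-q(h(z)-h(s'))\in[0,1]$. The Bellman equation now holds at every state. The states outside the tree are transient under all policies, so $M_x\in\mathcal M(\mathcal H)$.

**(STEP 4)** The states outside the tree are unreachable from $z$. Among reachable pairs, $M_x$ differs from $M_0$ only at $x$. There the divergence is at most
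$$\frac{(q\varepsilon)^2}{q'(1-q')}\le4q\varepsilon^2=\frac{mL}{4T}.$$
Lemma 11 applies with a gain difference of $\varepsilon/80$. Since $m\ge dA/8$, we have $\varepsilon T/80\ge\sqrt{cdATL}/460$. ∎

### A.4 Proof of Proposition 10, linear priors

Take $\mathcal S=\{0,1\}^k\cup\{z\}$. Let $\mathcal V$ consist of the vectors that are affine on the cube and arbitrary at $z$. Set $q:=1/(4c)$ and $h_0:=\frac c2\mathbf 1(\cdot=z)$.

The model $M_0$ starts at $z$. On the cube, action $j\le k$ flips bit $j$ and pays $1/2$, while the other actions are links to $z$ of rate $q$. At $z$, every action pays $5/8$, moves to a uniform point of the cube with probability $q$, and stays otherwise. This model is communicating, with gain $1/2$, bias $h_0$ and all gaps zero.

There are $m:=2^k(A-k)\ge SA/4$ links. Set $\varepsilon:=\frac12\sqrt{cmL/T}\le1/2$. For a link $x=(s,a)$, let $M_x$ raise its rate to $q(1+\varepsilon)$. Define
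$$\gamma:=\frac{\varepsilon/8}{1+(1+\varepsilon)(1+\frac k{8c})}\in\big[\tfrac\varepsilon{24},\tfrac\varepsilon{16}\big],\qquad u(s'):=-\gamma\|s'-s\|_1,\qquad u(z):=-\gamma\big(\tfrac k2+4c\big).$$
Let $h:=h_0+u$. In $M_x$, the quantity $r+ph-h-\frac12$ equals $\gamma$ at $z$, at the pair $x$, and at every flip towards $s$. It is negative at all other pairs. So $M_x$ has gain $\frac12+\gamma$ and bias $h\in\mathcal V$, and $\mathrm{sp}(h)\le c/2+\frac92c\gamma\le c$.

As in Step 4 above, the divergence at $x$ is at most $4q\varepsilon^2=mL/(4T)$. Lemma 11 applies, and $\gamma T\ge\sqrt{cSATL}/96$. ∎

## B Regret analysis of `BRVI`

### B.1 Proof of Lemma 6, false alarms

The index $U_x$ commutes with the addition of constants. It is also monotone on the convex set $\{u:\mathrm{sp}(u)\le c\}$. Indeed, the derivative of $\hat\mu+2\lambda_j\hat V$ with respect to a sample value $Y_i$ is $\frac1N(1+4\lambda_j(Y_i-\hat\mu))$. This is positive on that set, because $|Y_i-\hat\mu|\le2c$.

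Let $w$ be the vector at a false alarm, before it is reset, and let $\Gamma:=\max(h^*-w)$. Take a block that contains a maximizer of $h^*-w$, and let $s$ be the state selected in that block. By Assumption 1,
$$h^*(s)-w(s)\ge\Gamma-\omega.\tag{6}$$
One coordinate of $w$ is below $-c$, so $\Gamma>\min h^*+c$. Then (6) gives $w(s)<\mathrm{sp}(h^*)+\omega-c\le0$. Hence $w(s)$ has been decremented since $w$ was last set to zero.

Consider the latest such decrement. Let $w'\in[-c,0]^{\mathcal S}$ be the vector just before it, and let $U'$ be the index of $x:=(s,a^*(s))$ at that moment. Neither $g$ nor $\ell(s)$ has changed since then. Moreover,
$$w'\ge w,\qquad w'(s)=w(s)+\zeta,\qquad U'(w')<w'(s)+g.$$
Since $h^*\le w'+\Gamma$, monotonicity and (6) give
$$U'(h^*)\le U'(w')+\Gamma<h^*(s)+\omega+\zeta+g\le h^*(s)+g^*=r(x)+p(x)h^*.$$
The bonus is non-decreasing in the level, so $\ell(s)<Z_x$. ∎

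### B.2 Two properties of the bonus

**Lemma 12.** *For any fixed set of $m$ pairs and any integer $\ell\ge0$, with probability at least $1-e^{-y}$,*
$$\sum_x(Z_x-\ell)_+\le34me^{-\ell}+2y.$$

*Proof.* Fix $x$, and let $Y_1,Y_2,\dots$ be its centered samples of "reward plus $h^*$(next state)". Then $|Y_i|\le2c$. Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$, the products $\prod_{i\le N}\exp(\pm\lambda_jY_i-\lambda_j^2Y_i^2)$ are supermartingales. Let $\bar Y$ be the mean of the first $N$ samples, and let $z\ge1$ be an integer. By Ville's inequality, with probability at least $1-2e^{-z-j}$,
$$|\bar Y|\le\lambda_j\big(\hat V_{x,N}(h^*)+\bar Y^2\big)+\frac{z+j}{\lambda_jN}\qquad\text{for all }N.$$
Here $\lambda_j\bar Y^2\le|\bar Y|/2$. A union bound over $j$ gives $\mathbf P(Z_x>z)\le4e^{-z}$, which also holds for $z=0$. Consequently,
$$\mathbf E\,e^{(Z_x-\ell)_+/2}\le1+\sum_{i\ge1}4e^{1-\ell-i/2}\le\exp(17e^{-\ell}).$$
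The $Z_x$ are independent, so Markov's inequality concludes the proof. ∎

**Lemma 13.** *Under (4), for all $N'\le n$, $\ell\ge1$ and $V\ge0$,*
$$\sum_{N=1}^{N'}\beta_{N,\ell}(V)\le2\lambda VN'+13\ell/\lambda.$$

*Proof.* Condition (4) can be written as
$$cS^2\log^2(SAT)\le2^{-14}/\lambda.\tag{7}$$
So $2^J>1/(1024c\lambda)\ge16\log^2(SAT)$. Since $1+J\le2^{1+J/2}$, this implies $2^J\ge(1+J)(1+\log n)$.

In the minimum that defines $\beta_{N,\ell}$, choose $j=\min\{J,\lfloor\log_4(N'/N)\rfloor\}$. The variance terms sum to at most $\lambda V\sum_N\sqrt{N'/N}\le2\lambda VN'$.

For each $j<J$, the corresponding values of $1/N$ sum to at most $1+\log4<3$. These indices contribute at most $3\sum_j(\ell+j)2^{-j}/\lambda\le12\ell/\lambda$. The index $J$ contributes at most $(\ell+J)(1+\log n)/\lambda_J\le\ell/\lambda$. ∎

### B.3 Proof of Proposition 7, one run

Let $w_t$ and $g_t$ be the values of $w$ and $g$ when $X_t$ is played, and let $F$ be the total number of alarms. Translate $h^*$ so that $\max h^*=-c$. Then $v_t:=w_t-h^*$ takes values in $[0,2c]$. Define
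$$Q_t:=\sum_{s'}p(s'|X_t)\big(v_t(s')-v_t(S_t)\big)^2,\qquad\phi(v):=v+\frac{v^2}{4c}.$$
On $[0,2c]$ we have $\phi'\in[1,2]$ and $\phi\in[0,3c]$.

**(STEP 1)** *The good event.* Let $\iota:=y+\log(3S^2An)$, and let $\hat p_N(x)$ be the empirical transition law of $x$ after $N$ plays. With probability at least $1-7e^{-y}$, the following statements hold together.

- **(a)** $\sum_s(Z_{s,a^*(s)}-\ell_0)_+\le S/d+2y$ and $\sum_xZ_x\le34SA+2y$.
- **(b)** For all $x$, $s'$ and $1\le N\le n$,
$$|\hat p_N(s'|x)-p(s'|x)|\le\sqrt{\frac{2p(s'|x)\iota}N}+\frac\iota N,\qquad\hat V_{x,N}(h^*)\le2V(x)+\frac{6c^2\iota}N.$$
- **(c)** $\sum_{t<n}V(X_t)\le45cn$.
- **(d)** $\sum_{t<n}\big[p(X_t)\phi(v_t)-\phi(v_t(S_{t+1}))\big]\le\frac1{8c}\sum_{t<n}Q_t+32cy$.

Statement (a) is Lemma 12, used twice. Statement (b) follows from Bernstein's inequality and a union bound, at a cost of $e^{-y}$. Its second half applies the inequality to the squared centered samples, which are bounded by $4c^2$ and have variance at most $4c^2V(x)$. Statement (c) is Lemma 3. Statement (d) is Freedman's inequality with $\vartheta=1/(32c)$, since the increments are bounded by $3c$ and have conditional variance at most $4Q_t$.

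The rest of the proof is deterministic on this event.

**(STEP 2)** *The target never falls far below $g^*$.* By Lemma 6, each false alarm decreases $\sum_s(Z_{s,a^*(s)}-\ell(s))_+$ by at least one, and this sum never increases. By (a), there are at most $S/d+2y$ false alarms. Initially, and after any alarm that is not false, we have $g>g^*-\omega-2\zeta$. Therefore $g\ge g^*-\eta$ throughout the run. It follows that
$$g_{\rm out}\ge g^*,\qquad\zeta F\le g_{\rm in}-g^*+\eta,\qquad D_t:=\Delta^*(X_t)+g_t-g^*+\eta\ge0.\tag{8}$$

**(STEP 3)** *A one-step inequality.* Let $\bar\ell_x$ be the larger of $Z_x$ and the final level of the state of $x$. Suppose that $x=X_t$ has been played $N\ge1$ times before time $t$. Center $v_t$ at $v_t(S_t)$. Then (b) and the Cauchy–Schwarz inequality give
$$(\hat p_N(x)-p(x))v_t\le\sqrt{\frac{2SQ_t\iota}N}+\frac{2cS\iota}N\le\frac{Q_t}{32c}+\frac{18cS\iota}N.$$
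By (b) again, $\hat p_N(s'|x)\le2p(s'|x)+2\iota/N$. So the empirical variance of $v_t$ is at most $2Q_t+8c^2S\iota/N$. Since $w_t=h^*+v_t$, both $\hat V_{x,N}(w_t)$ and $\hat V_{x,N}(h^*)$ are at most
$$V':=4V(x)+4Q_t+28c^2S\iota/N.$$
The definitions of $U_x$, $Z_x$ and $\beta$ give
$$U_x(w_t)\le r(x)+p(x)h^*+\hat p_N(x)v_t+4\beta_{N,\bar\ell_x}(V'),$$
$$\beta_{N,\bar\ell_x}(V')\le4\beta_{N,\bar\ell_x}(V(x))+\lambda_J\big(V'-4V(x)\big).$$
The while loop has ended, so $w_t(S_t)+g_t\le U_x(w_t)$. Combining these inequalities with $\lambda_J\le1/(512c)$, we obtain
$$D_t\le b_t+\eta+\frac{Q_t}{16c}+p(X_t)v_t-v_t(S_t),\qquad b_t:=16\beta_{N,\bar\ell_x}(V(x))+\frac{19cS\iota}N.\tag{9}$$
If $N=0$, the same inequality holds with $b_t:=2c$, because $g_t-r(x)+w_t(S_t)-p(x)w_t\le1+c$.

**(STEP 4)** *Summing over time.* Since $\phi$ is quadratic,
$$p(X_t)\phi(v_t)-\phi(v_t(S_t))=\phi'(v_t(S_t))\big(p(X_t)v_t-v_t(S_t)\big)+\frac{Q_t}{4c}.$$
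Multiply (9) by $\phi'(v_t(S_t))\in[1,2]$ and use $D_t\ge0$. This gives
$$D_t\le2(b_t+\eta)+p(X_t)\phi(v_t)-\phi(v_t(S_t))-\frac{Q_t}{8c}.$$
After summation, (d) cancels the terms $Q_t$. It leaves the sum $\sum_t[\phi(v_t(S_{t+1}))-\phi(v_t(S_t))]$, which telescopes up to the changes of $w$.

An alarm resets $w$ to its largest possible value, so only the decrements that raise no alarm can contribute positively. In each of the $F+1$ periods delimited by alarms, these decrements total at most $cS$. As $\phi$ is increasing and 2-Lipschitz, the sum is at most $3c+2cS(F+1)$. Hence
$$\sum_{t<n}D_t\le2\sum_{t<n}b_t+2\eta n+32cy+3c+2cS(F+1).\tag{10}$$

**(STEP 5)** *The cost of the levels.* Each alarm raises exactly $d$ levels. By (a),
$$\sum_x\bar\ell_x\le34SA+2y+A(S\ell_0+dF)\le35\Lambda+dAF.$$
Lemma 13 and (c) then yield
$$\sum_{t<n}b_t\le2cSA+1440\lambda cn+\frac{208(35\Lambda+dAF)}\lambda+19cS^2A\iota(1+\log n).$$
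We have $\lambda cn=\Lambda/\lambda=\sqrt{c\Lambda n}$ and $\iota(1+\log n)=O(y\log^2(SAT))$. By (7), the terms $cSA$, $cy$ and $cS^2A\iota(1+\log n)$ are all $O(\Lambda/\lambda)$, and $2cSF\le F/\lambda$. Thus (10) becomes
$$\sum_{t<n}D_t\le O(\sqrt{c\Lambda n})+2\eta n+\frac{417\,dAF}\lambda.$$
By the choice of $\zeta$ and by (8), the last term is at most $\frac n8\zeta F\le\frac n8(g_{\rm in}-g^*+\eta)$. Also, $\eta n\le2^{14}\Lambda/\lambda+\omega n$. Finally, $g_t$ is non-increasing, so
$$\sum_{t<n}D_t\ge\sum_{t<n}\Delta^*(X_t)+n(g_{\rm out}-g^*).$$
These three bounds prove the proposition. ∎

## C Standard inequalities

We use the following classical facts. For Ville's inequality and the information inequalities, see Lattimore and Szepesvári [2020, Chs. 3, 14 and 15].

- **Ville.** A non-negative supermartingale started at 1 ever reaches $e^y$ with probability at most $e^{-y}$.
- **Bernstein.** The mean of $N$ i.i.d. variables in $[0,b]$ of variance $\sigma^2$ exceeds its expectation by more than $\sqrt{2\sigma^2y/N}+by/N$ with probability at most $e^{-y}$. The same bound holds for the lower tail.
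- **Freedman** [Beygelzimer et al., 2011]. Let $Y_t\le b$ be martingale differences with conditional variances $\sigma_t^2$, and let $0<\vartheta\le1/b$. With probability at least $1-e^{-y}$, we have $\sum_{t<n}Y_t\le\vartheta\sum_{t<n}\sigma_t^2+y/\vartheta$.
- **Chain rule.** For a fixed learner and a bounded stopping time, the divergence $\mathrm{KL}(\mathbf P\|\mathbf P')$ between the histories of two models is the sum over pairs of the expected number of plays under $\mathbf P$ times the divergence of one outcome.
- **Events.** For any event $E$, we have $|\mathbf P(E)-\mathbf P'(E)|\le\sqrt{\mathrm{KL}(\mathbf P\|\mathbf P')/2}$ (Pinsker), and $\mathrm{KL}(\mathbf P\|\mathbf P')\ge\mathbf P(E)\log(1/\mathbf P'(E))-\log2$.

**Proof of Lemma 3.** Let $f:=\max h^*-h^*\in[0,c]^{\mathcal S}$, and let $W_t$ be the variance of $f$ under $p(X_t)$. We have
$$f(S_t)-p(X_t)f=g^*-r(X_t)-\Delta^*(X_t)\le1.$$
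Hence $f(S_t)^2-(p(X_t)f)^2\le2c$, and so $W_t\le p(X_t)f^2-f(S_t)^2+2c$.

The martingale differences $p(X_t)f^2-f(S_{t+1})^2$ are bounded by $c^2$ and have conditional variance at most $4c^2W_t$. By Freedman's inequality with $\vartheta=1/(8c^2)$, with probability at least $1-e^{-y}$,
$$\sum_{t<T}W_t\le2cT+c^2+\tfrac12\sum_{t<T}W_t+8c^2y.$$
Since $T\ge cy$, this gives $\sum_tW_t\le22cT$. The first claim follows from $V(X_t)\le2W_t+\frac12$.

Now apply Freedman's inequality to $\xi_t$ and to $-\xi_t$, with $\vartheta=\frac12\sqrt{y/(cT)}\le1/(2c)$. Outside a further event of probability $2e^{-y}$, we get $|\sum_t\xi_t|\le25\sqrt{cTy}$. The second claim follows from (2) and $c\le\sqrt{cTy}$. ∎
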